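# A short convergence proof for the accelerated modulus-based matrix splitting iteration method for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang and Ma (2018) gave two main convergence theorems for the accelerated modulus-based matrix splitting method with a Lipschitz nonlinear term. The first assumes positive definiteness and a norm bound. The second assumes $H$-compatible splittings of an $H_+$-matrix, a lower bound on the parameter matrix and two $M$-matrix conditions. We deduce each theorem from one Lipschitz estimate, quoting only Banach's fixed point theorem. No spectral radius and no theorem on $M$-matrices is used. The proof also shows that the problem and every implicit step are uniquely solvable, and it removes one of the two $M$-matrix conditions. The first theorem needs a norm in which the componentwise absolute value is nonexpansive. The original proof uses this tacitly, and we show that it cannot be omitted.

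**Keywords** Nonlinear complementarity problems · Modulus-based method · Matrix splitting · Contraction · Convergence analysis

**Mathematics Subject Classification** 90C33 · 65F10 · 65H10

## 1 Introduction

Given $A\in R^{n\times n}$ and $\Psi:R^n\to R^n$, we study the problem of finding $z\in R^n$ with

$$z\ge 0,\quad w=Az+\Psi(z)\ge 0,\quad z^Tw=0, \tag{1.1}$$

where inequalities are read componentwise. A constant $\Psi$ gives the linear complementarity problem, whose theory and applications are described in Cottle et al. (1992).

Bai (2010) introduced modulus-based matrix splitting methods for the linear problem, and Zheng and Yin (2013, 2014) accelerated them by means of a second splitting. Xia and Li (2015) treated nonlinear problems with one splitting, and Li and Yin (2017) and Huang and Ma (2018) did so with two. The main results of Huang and Ma are their Theorem 3.1, for positive definite matrices, and their Theorem 4.1, for $H_+$-matrices. Both proofs start from a solution that is assumed to exist, form an error recursion, and solve it for the new error.

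In the $H_+$ case, this requires a bound for the inverse of an $H$-matrix, a comparison theorem for $M$-matrices, and two applications of the convergence theorem for $M$-splittings. Later proofs for related linear methods are similar. Li et al. (2020) and Kumar et al. (2024) first bound the inverse of an $H$-matrix, and then estimate a spectral radius by a diagonal scaling or a positive test vector. For projected SOR, Sengar et al. (2026) apply Banach's theorem in a weighted maximum norm, which they construct from a spectral radius bound.

Here we do not solve for the new error. We write one step as $x^{k+1}=F(x^k,x^{k+1})$ and estimate the two arguments of $F$ in the same way. Any term containing $x^{k+1}$ may then stay on the right-hand side. In the $H_+$ case we keep only a diagonal matrix on the left, and the three matrix results above are no longer needed. In the positive definite case the gain is smaller: we use the regrouping of terms of Huang and Ma, and their condition appears directly as a sum of four Lipschitz constants.

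The tools are classical. Our condition on $F$ is of the type used by Ćirić and Prešić (2007) for explicit multistep recursions. Treating old and new components alike in a weighted maximum norm is familiar from the Gauss–Seidel method; see Bertsekas and Tsitsiklis (1989). Our contribution is to apply these ideas to the implicit modulus step.

Section 2 recalls the method and proves the two lemmas we need. Sections 3 and 4 treat the positive definite case and the $H_+$ case. Section 5 gives two examples concerning the hypotheses, and Sect. 6 concludes.

## 2 Accelerated modulus-based matrix splitting iteration method

We begin with notation. Absolute values of vectors and matrices are taken entrywise, and $e=(1,\dots,1)^T$. A matrix $X$, not necessarily symmetric, is positive definite if $x^TXx>0$ for all $x\ne0$. It is an $M$-matrix if its off-diagonal entries are nonpositive, it is nonsingular, and $X^{-1}\ge0$.

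The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if $\langle A\rangle$ is an $M$-matrix and all $a_{ii}>0$. A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$.

We use Banach's theorem in the following form. If $T:R^n\to R^n$ is Lipschitz with constant $q<1$ in some norm, then $T$ has exactly one fixed point $x^*$, and $\|T^k(x)-x^*\|\le q^k\|x-x^*\|$ for all $x$ and $k$.

Throughout, $A=M_1-N_1=M_2-N_2$ are two splittings, $\Omega$ is a positive diagonal matrix, $\gamma>0$, and $z(x)=(|x|+x)/\gamma$. Consider the equation

$$(M_1+\Omega)y=N_1x+(\Omega-M_2)|x|+N_2|y|-\gamma\Psi(z(x)). \tag{2.1}$$

The first lemma is the standard modulus reformulation (Bai 2010; Huang and Ma 2018). We include its proof.

**Lemma 2.1** *The solutions of (1.1) are exactly the vectors $z(x)$ for which (2.1) holds with $y=x$.*

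*Proof* Put $w(x)=\Omega(|x|-x)/\gamma$. For $y=x$, Eq. (2.1) reads

$$Az(x)+\Psi(z(x))=w(x). \tag{2.2}$$

The vectors $z(x)$ and $w(x)$ are nonnegative with disjoint supports, so (2.2) implies that $z(x)$ solves (1.1). Conversely, let $z,w$ satisfy (1.1). Their supports are disjoint, so $x=\frac\gamma2(z-\Omega^{-1}w)$ has $|x|=\frac\gamma2(z+\Omega^{-1}w)$. Hence $z(x)=z$, $w(x)=w$, and (2.2) holds. □

**Algorithm 2.1** (Huang and Ma 2018) Choose $x^0\in R^n$. For $k=0,1,2,\dots$, set $z^k=z(x^k)$ and let $x^{k+1}$ be the solution $y$ of (2.1) with $x=x^k$.

For $0\le q<1$ and a given norm, we say that the algorithm *converges globally with factor $q$* if the following hold:

1. Eq. (2.1) has exactly one solution $y$ for every $x$.
2. Problem (1.1) has exactly one solution $z^*$.
3. There is an $x^*$ with $z(x^*)=z^*$ such that $\|x^k-x^*\|\le q^k\|x^0-x^*\|$ for all $x^0$ and $k$.

Since $z(\cdot)$ is continuous, it follows that $z^k\to z^*$ for every initial vector.

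**Lemma 2.2** *Suppose that (2.1) is equivalent to $y=F(x,y)$, where, for some norm and some $0\le q<1$,*

$$\|F(x,y)-F(x',y')\|\le q\max\{\|x-x'\|,\|y-y'\|\}\quad\text{for all }x,x',y,y'. \tag{2.3}$$

*Then Algorithm 2.1 converges globally with factor $q$.*

*Proof* For each $x$, the map $F(x,\cdot)$ is a contraction, so (2.1) has exactly one solution $y=T(x)$. By (2.3),

$$\|T(x)-T(x')\|\le q\max\{\|x-x'\|,\|T(x)-T(x')\|\}.$$

As $q<1$, this forces $\|T(x)-T(x')\|\le q\|x-x'\|$. Banach's theorem gives a unique fixed point $x^*$ of $T$ and the bound for $x^k=T^k(x^0)$. By Lemma 2.1, the solution set of (1.1) is $\{z(x^*)\}$. □

## 3 Convergence analysis in the positive definite case

Fix a vector norm such that

$$\big\||x|-|x'|\big\|\le\|x-x'\|\quad\text{for all }x,x'\in R^n, \tag{3.1}$$

and any matrix norm with $\|Xx\|\le\|X\|\|x\|$. Every $p$-norm satisfies (3.1), with or without positive diagonal weights. Huang and Ma do not state (3.1), but they use it to obtain their inequality (3.4). Example 5.1 shows that their theorem is false without it.

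**Theorem 3.1** *Let $\Omega+M_1$ be nonsingular, as it is whenever $M_1$ is positive definite. With norms as above, assume that $\|\Psi(z)-\Psi(z')\|\le L\|z-z'\|$ for all $z,z'$, and put*

$$\begin{aligned}
\xi_1&=\|(\Omega+M_1)^{-1}N_1\|, &\xi_2&=\|(\Omega+M_1)^{-1}N_2\|,\\
\xi_3&=\|(\Omega+M_1)^{-1}(\Omega-M_1)\|, &\xi_4&=L\|(\Omega+M_1)^{-1}\|.
\end{aligned}$$

*If $\varrho=2(\xi_1+\xi_2+\xi_4)+\xi_3<1$, then Algorithm 2.1 converges globally with factor $\varrho$.*

*Proof* Since $M_2=M_1-N_1+N_2$, Eq. (2.1) is equivalent to $y=F(x,y)$ with

$$F(x,y)=(\Omega+M_1)^{-1}\big[N_1(|x|+x)+N_2(|y|-|x|)+(\Omega-M_1)|x|-\gamma\Psi(z(x))\big].$$

Let $x$ and $y$ each change by at most $t$ in norm. By (3.1), the vectors $|x|+x$, $|y|-|x|$, $|x|$ and $\gamma\Psi(z(x))$ change by at most $2t$, $2t$, $t$ and $2Lt$, respectively. So $F$ changes by at most $(2\xi_1+2\xi_2+\xi_3+2\xi_4)t=\varrho t$, and Lemma 2.2 applies. □

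*Remark 3.1* This proves Theorem 3.1 of Huang and Ma (2018), without assuming that a solution exists or that $A$ is positive definite. The sharper factor $(\varrho-\xi_2)/(1-\xi_2)$ that occurs in their proof also follows. Indeed, $y$ enters $F$ only through $N_2|y|$, so the same count gives

$$\|T(x)-T(x')\|\le(\varrho-\xi_2)\|x-x'\|+\xi_2\|T(x)-T(x')\|.$$

The choice of a scalar parameter can also be settled briefly. Let $\Omega=\omega I$, let $M_1$ be symmetric positive definite with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, and let $L$ be a Lipschitz constant of $\Psi$ in the 2-norm. Put

$$s=\frac{\omega}{\lambda_{\min}},\quad \kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\quad \ell=\frac{L}{\lambda_{\min}},\quad \tau=\|M_1^{-1}N_1\|_2+\|M_1^{-1}N_2\|_2.$$

In this notation, the bound studied by Huang and Ma is

$$f(s)=\frac{2\tau\kappa}{s+\kappa}+\frac{2\ell}{s+1}+\max\Big\{\frac{\kappa-s}{\kappa+s},\frac{s-1}{s+1}\Big\}.$$

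**Corollary 3.1** *In this setting, if $f(s)<1$, then Algorithm 2.1 converges globally with factor $f(s)$ in the 2-norm, and $f(\sqrt\kappa)\le f(s)$. Thus $\omega=\sqrt{\lambda_{\min}\lambda_{\max}}$ minimizes the bound whenever some parameter makes it less than one.*

*Proof* Diagonalizing $M_1$ shows that $\xi_3$ equals the maximum in $f$, that $\xi_4=\ell/(s+1)$, and that

$$\xi_1+\xi_2\le\tau\|(\omega I+M_1)^{-1}M_1\|_2=\frac{\tau\kappa}{s+\kappa}.$$

Hence $\varrho\le f(s)$, and Theorem 3.1 applies. On $(0,\sqrt\kappa]$ the first entry attains the maximum, so $f$ decreases. On $[\sqrt\kappa,\infty)$,

$$1-f(s)=\frac{2}{s+1}\Big(1-\ell-\tau\kappa\,\frac{s+1}{s+\kappa}\Big).$$

Both factors are nonincreasing, because $\kappa\ge1$, and both are positive where $f(s)<1$. In either case $f(\sqrt\kappa)\le f(s)$. □

This factorization replaces the differentiation and case analysis in the proof of Theorem 3.3 of Huang and Ma (2018).

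## 4 Convergence analysis in the $H_+$-matrix case

Following Huang and Ma, we now assume that some matrix $G\ge0$ satisfies

$$|\Psi(z)-\Psi(z')|\le G|z-z'|\quad\text{for all }z,z'\in R^n. \tag{4.1}$$

Write $M_j=D_j-B_j$ for $j=1,2$, where $D_j$ is the diagonal part of $M_j$. For a vector $v>0$, let $\|x\|_v=\max_i|x_i|/v_i$.

**Theorem 4.1** *Let $A$ be an $H_+$-matrix, let both splittings be $H$-compatible, and let (4.1) hold. Assume that $\Omega\ge D_2$ and that $\langle A\rangle-G$ is an $M$-matrix. Put $v=(\langle A\rangle-G)^{-1}e$ and $P=\Omega+D_1=\operatorname{diag}(p_i)$. Then Algorithm 2.1 converges globally in the norm $\|\cdot\|_v$ with factor*

$$q=\max_i\Big(1-\frac{2}{p_iv_i}\Big)<1.$$

*Proof* We have $v>0$, since $(\langle A\rangle-G)^{-1}$ is nonnegative and has no zero row. Corresponding diagonal entries $a,m,r$ of $A,M_j,N_j$ satisfy $0<a=m-r=|m|-|r|$, so $m+|m|\ge2a>0$. Thus $D_1$, $D_2$ and $P$ are positive diagonal matrices, and $H$-compatibility says that

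$$|B_j|+|N_j|=D_j-\langle A\rangle,\quad j=1,2. \tag{4.2}$$

Keeping only the diagonal on the left of (2.1), we obtain $y=F(x,y)$ with

$$F(x,y)=P^{-1}\big[B_1y+N_1x+(\Omega-D_2)|x|+B_2|x|+N_2|y|-\gamma\Psi(z(x))\big].$$

Let $t=\max\{\|x-x'\|_v,\|y-y'\|_v\}$, so that $|x-x'|\le tv$ and $|y-y'|\le tv$. By (4.1), $\Omega\ge D_2$ and (4.2),

$$\begin{aligned}
|F(x,y)-F(x',y')|&\le tP^{-1}\big[|B_1|+|N_1|+(\Omega-D_2)+|B_2|+|N_2|+2G\big]v\\
&=tP^{-1}\big[P-2(\langle A\rangle-G)\big]v\\
&=t(v-2P^{-1}e)\le qtv.
\end{aligned}$$

This shows that $q\ge0$ and that (2.3) holds, so Lemma 2.2 applies. □

*Remark 4.1* This proves Theorem 4.1 of Huang and Ma (2018), without their further hypothesis that $\Omega+M_1-|N_2|$ is an $M$-matrix. The cancellation that leaves $2(\langle A\rangle-G)$ is already in their proof, where it serves to verify an $M$-splitting. Here it gives the contraction directly.

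The two-step method (Algorithm 3.1 of Huang and Ma) follows each step (2.1) by a step with the two splittings interchanged. Their Theorem 4.3, whose proof they omit, is contained in the next statement.

**Corollary 4.1** *Assume the hypotheses of Theorem 4.1 and also $\Omega\ge D_1$. Then the two-step method is well defined, and its iterates $z^k$ converge to the unique solution of (1.1) for every $x^0$.*

*Proof* Neither $v$ nor Eq. (2.2) depends on the splittings. The two half-steps are therefore contractions in the same norm with the same fixed point, and so is their composition. □

## 5 Examples

Both examples can be checked by hand. The first shows that (3.1) cannot be dropped from Theorem 3.1, even for a linear problem with $A$ and $M_1$ positive definite.

**Example 5.1** Let $\gamma=2$, $\Psi\equiv(-1,0)^T$, $\Omega=M_1=I$, $M_2=A$, $N_2=0$ and

$$A=\begin{pmatrix}2&-1/2\\1/2&1\end{pmatrix},\qquad N_1=\begin{pmatrix}-1&1/2\\-1/2&0\end{pmatrix}.$$

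Then $x^TAx=2x_1^2+x_2^2$, so $A$ is positive definite. Take $\|x\|=\max\{2|x_1-x_2|,|x_2|\}$ and its induced matrix norm. Since $|x_1|\le\frac32\|x\|$,

$$\|N_1x\|=\max\{|x_1-x_2|,\tfrac12|x_1|\}\le\tfrac34\|x\|.$$

As $\xi_2=\xi_3=\xi_4=0$, we get $\varrho=\|N_1\|\le\frac34$. However, the iteration is $x^{k+1}=N_1z^k+(1,0)^T$. From $x^0=0$ it gives $x^1=(1,0)^T$ and $x^2=(0,-\frac12)^T$. Hence $z^k$ alternates between $0$ and $(1,0)^T$ and does not converge.

The second example shows that the hypothesis removed in Remark 4.1, as printed, excludes cases that Theorem 4.1 covers.

**Example 5.2** Let $\Omega=3I$, $M_2=A$, $N_2=0$, $N_1=M_1-A$ and

$$A=\begin{pmatrix}3&1\\1&3\end{pmatrix},\quad M_1=\begin{pmatrix}3&0\\1&3\end{pmatrix},\quad \Psi(z)=\begin{pmatrix}\sin z_2-1\\ \sin z_1-1\end{pmatrix},\quad G=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The matrix $\Omega+M_1-|N_2|$ has a positive off-diagonal entry, so it is not an $M$-matrix. Theorem 4.1 applies with $v=e$ and $P=6I$, and gives the factor $q=2/3$.

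## 6 Conclusions

Both main convergence theorems of Huang and Ma follow from one contraction lemma for the implicit step. Keeping $\Omega+M_1$ on the left gives the positive definite theorem, in every norm satisfying (3.1). Keeping only its diagonal gives the $H_+$ theorem, with one hypothesis fewer and an explicit convergence factor. In both cases, the same estimate shows that the iteration is well defined and that the complementarity problem has exactly one solution.
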